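# What Else Do Path Views Determine? Threads, Rings and Bag Semantics.

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kwiecień, Marcinkowski and Ostropolski-Nalewaja proved that path views determine the same *path* queries under bag semantics as under set semantics. We ask which *other* conjunctive queries path views determine, and whether the two semantics still agree.

We answer this for all constant-free conjunctive queries, over finite databases with relations of positive arity. Under bag semantics we get a polynomial-time criterion. Under set semantics we get another one, which applies to the core of the query. The criteria differ only on existentially quantified components that are directed cycles. This difference refutes the conjecture of the same authors that bag determinacy of conjunctive queries implies set determinacy.

We also characterize determinacy when path views are mixed with arbitrary boolean conjunctive views. This problem is NP-complete under both semantics.

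## 1 Introduction

### 1.1 The context

Here is the notion we are going to study.

**Definition 1.** A finite set $V$ of queries (*views*) *determines* a query $q$ if any two finite structures that agree on all the views also agree on $q$. We write $V\to_{\rm set}q$ if answers are compared as sets, and $V\to_{\rm bag}q$ if they are compared as multisets.

For conjunctive queries (CQs), set determinacy is undecidable [5]. Path views are a well-known tame case. Afrati [1] characterized the path queries they determine, and Pasailă [13] extended decidability to connected queries with two free variables.

The bag version was introduced in [8], where two cases are shown to be decidable. In the first, the views and the query are all paths. In the second, they are all boolean. The first result comes with a coincidence: for paths, $\to_{\rm bag}$ and $\to_{\rm set}$ are the same relation.

Suppose we keep the views of [8], of either kind or of both, but allow any CQ as the query. What is determined then? And is the coincidence a property of path views, or only of path queries?

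### 1.2 Our contribution (and what is left)

A query with one atom already shows something new.

**Example 2.** Let the views be the paths $AA$ and $AAA$, and let $q=\exists x\,A(x,x)$. If $M$ is the adjacency matrix of $A$, the views give us $M^k$ for all $k\ge2$. The traces of these powers determine the nonzero eigenvalues of $M$, with multiplicities. So they determine $\operatorname{tr}M$, which is the answer to $q$ under bag semantics.

Now take the complete digraph on three vertices, once with loops and once without. Under set semantics both views return all nine pairs on both structures. But $q$ holds in only one of them.

It is conjectured in [8, Section 1.2] that $V\to_{\rm bag}q$ implies $V\to_{\rm set}q$ for CQs. Example 2 shows that this is false. To describe exactly what happens, we cut queries into pieces.

**Definition 3.** A *graph query* is a CQ whose atoms are all binary. A variable is a *junction* if it is free, or if its (indegree, outdegree) is not $(1,1)$. The atoms of a graph query split uniquely into:

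- *threads*, which are directed walks from a junction to a junction (possibly the same one) with no junction inside;
- *rings*, which are connected components without junctions, and hence directed cycles.

Each piece is labelled by a word (for rings, up to rotation). The ring labelled by $w$ is denoted $C_w$.

**Definition 4.** Let $P$ be a finite set of path views and let $w=w_0\dots w_{n-1}$. Extend $w$ periodically to all integer indices and put $w[i,j]=w_i\dots w_{j-1}$.

The undirected graph $G_w$ has vertex set $\mathbb Z$, and has an edge $\{i,j\}$ whenever $i<j$ and $w[i,j]\in P$. The graph $G^{(2)}_w$ has as vertices the pairs $(i,j)$ with $i\le j\le i+n$. Two pairs are adjacent if they differ in one coordinate, by an edge of $G_w$.

We call $w$, or a piece labelled by $w$:

- *passable*, if $0$ and $n$ are joined by a path of $G_w$ that stays inside $[0,n]$;
- *lappable*, if some $i$ is joined to $i+n$ in $G_w$;
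- *embraceable*, if some $(i,i)$ is joined to some $(k,k+n)$ in $G^{(2)}_w$.

Passability is the condition from [1, 8]. A ring is lappable if one walker can make exactly one net lap around it. It is embraceable if two walkers can start together and, without ever passing each other, meet again with the whole ring between them.

**Theorem 1.** *Let $P$ be a finite set of path views and $q$ any CQ. Then $P\to_{\rm bag}q$ if and only if $q$ is a graph query whose threads are passable and whose rings are lappable. This can be tested in polynomial time.*

A CQ is a *core* if every endomorphism that fixes its free variables is an automorphism. Under set semantics every CQ is equivalent to a subquery that is a core.

**Theorem 2.** *Let $P$ be a finite set of path views and $q$ a core. Then $P\to_{\rm set}q$ if and only if $q$ is a graph query whose threads are passable and whose rings are embraceable. This can be tested in polynomial time.*

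Embraceable rings are lappable, by Lemmas 9 and 12 below. Hence:

**Corollary 5.** *For path views and a core $q$, set determinacy implies bag determinacy. If $q$ has no rings, the two are equivalent.*

So in this setting the implication that holds is the reverse of the conjectured one. The gap between the two semantics needs neither self-joins nor views longer than the query.

**Example 6.** Let $w=ABCDEF$ and $P=\{ABC,\ DEFA,\ BCDE,\ FAB,\ EFAB,\ ABCD\}$. The path $0,3,7,11,14,10,6$ shows that $w$ is lappable. Up to shifts by 6, the non-diagonal pairs reachable from the diagonal in $G_w^{(2)}$ are
$$(0,1),(0,3),(0,4),(0,5),(1,2),(1,5),(3,4),(3,5),(3,7),(3,8),(4,5),(4,8),(5,8).$$
None has width 6. So $P\to_{\rm bag}C_w$ holds and $P\to_{\rm set}C_w$ fails.

Finally, we allow both kinds of views at once. For relations of positive arity, this contains both decidability results of [8].

**Theorem 3.** *Given a finite set $P$ of path views, a finite set $B$ of boolean CQs, and any CQ $q$, it is NP-complete to decide whether $P\cup B\to_{\rm bag}q$. The same holds for $\to_{\rm set}$.*

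The explicit criteria behind Theorem 3 are Lemmas 13 and 17.

**Future work.** Paths are the only views with free variables that we handle. Natural next cases are paths that may traverse edges backwards, and unions of paths under bag semantics.

### 1.3 The tools. And where they come from.

The closest earlier papers are [8] and [13]. The case of a single path view, under set semantics, was studied in [11].

The result of [13] is sometimes summarized as covering all CQs, but it is stated for connected binary ones, and these have no rings. We claim no novelty for the part of Theorem 2 about threads. We prove it because we need counterexamples of a particular form. The new part of Theorem 2 is about rings, where the main difficulty is to make the counterexample finite.

From [8] we borrow three ideas: twisting a path along a component of $G_w$, multiplying by $q$ to silence irrelevant boolean views, and perturbing a vector of counts multiplicatively. Lemma 8 is the easy half of Isbell's zigzag argument [6].

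In Section 6 we treat a pair of structures as one two-coloured structure, as in [4]. Building finite structures from cosets follows Otto [12]. Finite groups in which generators can be deleted are used by Auinger, Bitterlich and Otto [2]. The map $\Phi$ of Section 6.1 resembles the parity projections of knot theory [10].

## 2 Preliminaries

### 2.1 Database notions

Relation symbols have positive arity. A *structure* is a finite set of facts. We allow isolated elements, so two structures can always be given a common domain.

A CQ has no constants and is identified with its set of atoms, together with a tuple $\bar x$ of distinct free variables occurring in them. The multiplicity $q(D)[\bar a]$ is the number of homomorphisms $q\to D$ sending $\bar x$ to $\bar a$.

A path query is identified with a nonempty word over the binary symbols. For any word $w$, the matrix $w(D)$ is the product of the adjacency matrices of its letters. It is computed over $\mathbb N$ for bag semantics, and over the boolean semiring for set semantics. In both cases a graph query satisfies
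$$q(D)[\bar a]=\prod_{\text{rings }C_w}\operatorname{tr}w(D)\ \cdot\ \sum_h\ \prod_{\text{threads }s\xrightarrow{w}t}w(D)[h(s),h(t)],\tag{1}$$
where $h$ ranges over assignments of the junctions with $h(\bar x)=\bar a$.

### 2.2 Operations on structures

We use disjoint union $+$ and direct product $\times$ [9]. For boolean queries $F,F'$ we have $F(D\times E)=F(D)F(E)$ and $(F+F')(D)=F(D)F'(D)$. If $F$ is connected, then $F(D+E)=F(D)+F(E)$. The one-element structure with all possible facts is denoted $\mathbb 1$.

**Fact 7** ([3], see also [8, Section 6]). *If boolean CQs $F$ and $F'$ are not isomorphic, then $F(D)\ne F'(D)$ for some $D$.*

### 2.3 Testing the three conditions

Passability is reachability in a graph with $n+1$ vertices. Embraceability is reachability in $G_w^{(2)}$ modulo the shift by $(n,n)$, which has $n(n+1)$ vertices.

For lappability, take $G_w$ modulo $n$ and let each edge remember its signed length. In each component, the total lengths of closed walks form a subgroup of $n\mathbb Z$, generated by the lengths of the fundamental cycles. The word is lappable exactly when their greatest common divisor is $n$ in some component.

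So all three tests take polynomial time.

## 3 When the views suffice

In this section $D$ and $D'$ agree on $P$. Lemmas 8 and 9 hold under both semantics.

**Lemma 8.** *If $i$ and $j$ are joined by a path of $G_w$ inside $[a,b]$, then*
$$w[a,i](D')\cdot w[i,b](D)=w[a,j](D')\cdot w[j,b](D).$$
*In particular, $w(D)=w(D')$ if $w$ is passable.*

*Proof.* For a single edge with $i<j$, the two products differ only in the middle factor. This is $w[i,j](D)$ on the left and $w[i,j](D')$ on the right, and these are equal. ∎

**Lemma 9.** *If $w$ is embraceable, then $C_w(D)=C_w(D')$.*

*Proof.* Consider
$$\theta(i,j)=\operatorname{tr}\big(w[i,j](D')\,w[j,i+n](D)\big)=\operatorname{tr}\big(w[j-n,i](D)\,w[i,j](D')\big).$$
Apply Lemma 8 to the first expression when $j$ moves. Apply it to the second, with $D$ and $D'$ exchanged, when $i$ moves. This shows that $\theta$ is constant on components of $G_w^{(2)}$. But $\theta(i,i)=C_w(D)$ and $\theta(k,k+n)=C_w(D')$. ∎

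The next lemma is the one that needs multiplicities.

**Lemma 10.** *Under bag semantics, if $w$ is lappable, then $C_w(D)=C_w(D')$.*

*Proof.* Take a path $i_0,\dots,i_r=i_0+n$ and let $a=i_s$ be its least vertex. Then $i_s,\dots,i_r,i_1+n,\dots,i_s+n$ joins $a$ to $a+n$ inside $[a,a+Ln]$, for some $L\ge1$. Put $M=w[a,a+n](D)$ and $M'=w[a,a+n](D')$. Lemma 8 gives
$$M^L=M'M^{L-1}.$$

Let $W=\bigcap_k\operatorname{im}M^k$, over $\mathbb Q$, and define $W'$ from $M'$ in the same way. The map $M$ is invertible on $W$ and nilpotent on the quotient by $W$. So $\operatorname{tr}M=\operatorname{tr}(M|_W)$, and likewise for $M'$.

By the displayed equation, $M$ and $M'$ coincide on $W$. Hence $M'W=W$, which gives $W\subseteq W'$. By symmetry $W=W'$, and so $\operatorname{tr}M=\operatorname{tr}M'$. ∎

Together with (1), these lemmas prove the "if" directions of Theorems 1 and 2.

## 4 The bag case. Proof of Theorem 1.

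We need one lemma for each kind of piece, and one for putting components together.

**Lemma 11.** *If a graph query $q$ has a thread that is not passable, then $P\not\to_{\rm bag}q$.*

**Lemma 12.** *If $w$ is not lappable, then $P\not\to_{\rm bag}C_w$.*

The third lemma also allows a set $B$ of boolean views. Write $q=q_0+b$, where $q_0$ collects the components that have a free variable. Either part may be empty, and then it has the constant value 1.

Let $B_q$ consist of the views in $B$ that map homomorphically to the body of $q$. Let $F_1,\dots,F_k$ be the connected components of $b$ and of the views in $B_q$, up to isomorphism. For $v\in B_q\cup\{b\}$, let $\vec v\in\mathbb N^k$ count the components of $v$ of each type. Let $I=\{i: P\to_{\rm bag}F_i\}$, and let $\vec e_i$ be the unit vectors.

**Lemma 13.** *$P\cup B\to_{\rm bag}q$ if and only if*

*(a) $P\to_{\rm bag}q_0$, and*

*(b) $\vec b\in\operatorname{span}\big(\{\vec v:v\in B_q\}\cup\{\vec e_i:i\in I\}\big)$.*

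**These lemmas imply Theorem 1.** Suppose $P\to_{\rm bag}q$. The body of $q$ and the set of its binary atoms agree on $P$, so $q$ must be a graph query. Its threads are passable by Lemma 11. Lemma 13 with $B=\emptyset$ says that $P$ determines each ring of $q$ separately. So the rings are lappable by Lemma 12.

### 4.1 Proof of Lemma 11

Let $\tau$ be a thread whose label $w$ is not passable. For $0\le i\le n$, put $\chi(i)=0$ if $i$ is joined to $0$ inside $[0,n]$, and $\chi(i)=1$ otherwise. If $e$ is the atom of $\tau$ between positions $i$ and $i+1$, put $\delta_e=\chi(i+1)-\chi(i)$. For atoms outside $\tau$, put $\delta_e=0$.

A directed walk with no inner junction stays within one thread or one ring. Therefore:

> **(∗)** The sum of $\delta$ along $\tau$ is 1. The sum of $\delta$ is 0 along every walk in $q$ that has its label in $P$ and has no inner junction.

Walks through junctions are a problem, and we will cancel them using negative weights. A *weighted structure* $X$ is a family of integer matrices $X_R$ on a common finite index set. Put
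$$q(X)[\bar a]=\sum_{h:\,h(\bar x)=\bar a}\ \prod_{R(s,t)\in q}X_R[h(s),h(t)].$$

**Lemma 14.** *If two weighted structures agree on $P$ and disagree on a graph query $q$, then $P\not\to_{\rm bag}q$.*

The proof is in Appendix A.

Our index set has one copy of each non-junction and three copies of each junction. Each index has an in-weight and an out-weight. For non-junctions both are 1. The three copies of a junction have in-weights $1,3,3$ and out-weights $6,-1,-1$.

Take a parameter $\lambda_e$ for each atom $e=R(s,t)$. For copies $x$ of $s$ and $y$ of $t$, put
$$X_R[x,y]=\lambda_e\cdot{\rm out}(x)\cdot{\rm in}(y).$$
All other entries are 0. Define $Y$ in the same way, with $2^{\delta_e}\lambda_e$ in place of $\lambda_e$.

**The views agree.** An entry of $v(X)$ is a sum of contributions of the walks in $q$ labelled $v$. An inner junction contributes the factor $1\cdot6-3-3=0$. By (∗), each remaining walk contributes equally to $v(X)$ and $v(Y)$.

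**The query does not.** Let $\bar a$ consist of the first copies of the free variables. Regard $q(X)[\bar a]$ as a polynomial in the $\lambda_e$, and group its terms by the endomorphism of $q$ they lie over.

The monomial $\prod_e\lambda_e$ comes exactly from the automorphisms that fix $\bar x$. They all contribute the same product. A free variable contributes a power of 6 to it. A quantified junction of indegree $r$ and outdegree $s$ contributes
$$6^s+2\cdot3^r(-1)^s.$$
This vanishes only for $r=s=1$, which is impossible for a quantified junction.

So the coefficient of $\prod_e\lambda_e$ is nonzero. By (∗), it is doubled in $q(Y)[\bar a]$. The two polynomials therefore differ at some tuple of even integers, and Lemma 14 applies. ∎

### 4.2 Proof of Lemma 12

The shift by $n$ permutes the components of $G_w$, with finitely many orbits. As $w$ is not lappable, no component is fixed. So the shifts by multiples of $n$ that preserve a component $Z$ form a group $d_Zn\mathbb Z$, with $d_Z=0$ or $d_Z\ge2$. Let $N\ge2$ be a common multiple of the nonzero $d_Z$.

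Let $\mu$ be the Möbius function. Let $\pi$ be a permutation with $N/m$ cycles of length $m$ for each $m\mid N$ with $\mu(m)=1$. Define $\pi'$ likewise, using $\mu(m)=-1$. Then
$${\rm fix}(\pi^k)-{\rm fix}(\pi'^k)=N\sum_{m\mid\gcd(k,N)}\mu(m),$$
which is 0 whenever $\gcd(k,N)>1$.

Taking $k=0$, we may assume that both permutations act on one set $\Omega$. The fixed-point counts of all powers of a permutation determine its cycle type. So $\pi^{d_Z}$ and $\pi'^{d_Z}$ are conjugate for each $Z$.

Let $D$ have domain $\mathbb Z\times\Omega$, with $(i+n,s)$ identified with $(i,\pi s)$, and facts $w_i\big((i,s),(i+1,s)\big)$. Define $D'$ from $\pi'$ in the same way. Then $C_w(D)>0$, because $\pi$ has a fixed point. And $C_w(D')=0$, because $D'$ is a disjoint union of directed cycles longer than $n$.

In both structures a view $v$ returns the pairs $\big((i,s),(j,s)\big)$ with $w[i,j]=v$, each once. Choose one component $Z$ from each orbit, and a permutation $\beta_Z$ with $\beta_Z\pi^{d_Z}=\pi'^{d_Z}\beta_Z$.

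Every element of $D$ has a representative $(i,s)$ with $i$ in a chosen $Z$. It is unique up to the identification of $(i+d_Zn,s)$ with $(i,\pi^{d_Z}s)$. Hence $(i,s)\mapsto(i,\beta_Zs)$ is a well-defined bijection from the domain of $D$ to that of $D'$. Edges of $G_w$ stay within components, so it maps $v(D)$ onto $v(D')$ for all $v\in P$. After renaming, $D$ and $D'$ agree on $P$. ∎

### 4.3 Proof of Lemma 13

**(⇐)** Let $D,D'$ agree on $P\cup B$. If both answers to $q$ are empty, we are done. Otherwise assume, by symmetry, that $q$ maps to $D$. Then all $F_i(D)$ are positive.

By (b), each $F_i$ either is a component of a view in $B_q$ or has $i\in I$. So all $F_i(D')$ are positive too. The vector $\big(\log F_i(D)-\log F_i(D')\big)_i$ is orthogonal to the spanning vectors in (b), and hence to $\vec b$. Thus $b(D)=b(D')$. With (a), this gives $q(D)=q(D')$.

**(⇒)** Call $(D,D')$ *twins* if they agree on $P$. Pairs of twins are closed under swapping, and under componentwise $+$ and $\times$.

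*Suppose (a) fails*, as witnessed by twins $(E,E')$. Put $D=E+E'+q$ and $D'=E'+E+q$. These are twins. They are also isomorphic, so they agree on $B$, and $b(D)=b(D')>0$. On tuples from the first summand, $q_0$ returns $q_0(E)$ in $D$ and $q_0(E')$ in $D'$. So $q(D)\ne q(D')$.

*Suppose (a) holds and (b) fails.* The *profile* of twins $(D,D')$ is
$$\big(F_1(D),\dots,F_k(D);\ F_1(D'),\dots,F_k(D')\big)\in\mathbb Q^{2k}.$$
The span $\mathcal L$ of all profiles contains the all-ones vector and is closed under coordinatewise products. Such a space consists of all vectors that are constant on the classes of coordinates it does not separate. (To get the indicator of a class, multiply vectors that are 1 on this class and 0 on another.)

By Fact 7, the twins $(D,D)$ separate coordinates that belong to different $F_i$. The two coordinates of $F_i$ are separated exactly when $i\notin I$. Hence
$$\mathcal L=\{(x;y): x_i=y_i\text{ for all }i\in I\}.$$

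Choose finitely many pairs of twins whose profiles span $\mathcal L$. Include $(\mathbb 1,\mathbb 1)$ and close the family under swapping. Now multiply every chosen structure by $q$. Since all $F_i(q)$ are positive, the new profiles $\gamma_1,\dots,\gamma_r$ still span $\mathcal L$.

Their sum is $(p;p)$ for a positive vector $p$. Every rational point of $\mathcal L$ close enough to $(p;p)$ is therefore a combination of the $\gamma_j$ with positive rational coefficients.

Take $z\in\mathbb Z^k$ orthogonal to the spanning vectors in (b), but not to $\vec b$. Take a rational $t\ne1$ close to 1 and put $p'_i=t^{z_i}p_i$. Then $(p;p')\in\mathcal L$. Clearing denominators, we get twins $(D,D')$ with profile $(mp;mp')$ for some $m>0$. They are a sum of our pairs, each used at least once.

Both structures map to $q$, so the views in $B\setminus B_q$ return 0 on them. For $v\in B_q\cup\{b\}$ we have $v(D')/v(D)=t^{\langle z,\vec v\rangle}$. So all views agree, while $b(D)\ne b(D')$. Finally, $q_0(D)=q_0(D')$ is nonempty, as $D$ contains $\mathbb 1\times q$. So $q(D)\ne q(D')$. ∎

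## 5 The set case. Proof of Theorem 2.

Call a connected CQ *good* if it is a graph query whose threads are passable and whose rings are embraceable.

**Definition 15.** A *spoiler* for a connected CQ $Q(\bar x)$ consists of:

- structures $E,E'$ on a common domain that agree on $P$ under set semantics;
- a map $p$ that is a homomorphism from each of them to $Q$;
- a tuple $\bar a$ with $p(\bar a)=\bar x$.

We require that $E$ has a section and $E'$ has none. Here a *section* is a homomorphism $s$ from $Q$ with $p\circ s={\rm id}$ and $s(\bar x)=\bar a$.

**Lemma 16.** *Every connected CQ that is not good has a spoiler.*

First we use this lemma to prove the following criterion. Theorem 2 is its special case $B=\emptyset$.

**Lemma 17.** *Let $q$ be a core. Then $P\cup B\to_{\rm set}q$ if and only if each component of $q$ is good, or is boolean and maps to a view in $B_q$.*

*Proof.* (⇐) Suppose $D,D'$ agree on the views and $q(\bar a)$ holds in $D$. Then the views in $B_q$ hold in $D$, and so in $D'$. The components that map to them hold in $D'$ as well. Good components transfer by Section 3. This direction does not need $q$ to be a core.

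(⇒) Let a component $Q$ violate the condition, and take a spoiler for it. Let $D$ be the disjoint union of $E$, the other components of $q$, and the bodies of the views in $B_q$. Define $D'$ likewise from $E'$.

The two structures agree on $P$ and satisfy all of $B_q$. They falsify all of $B\setminus B_q$, since both map to $q$. For this map $g$ we take $p$ on the spoiler, the identity on the other components of $q$, and any homomorphism on the views.

Extend $\bar a$ by the free variables of the other components. This tuple is an answer in $D$. Suppose that $h$ witnesses it in $D'$. Then $g\circ h$ is an automorphism of $q$ fixing the free variables. After composing $h$ with its inverse, we may assume $g\circ h={\rm id}$.

Now $h$ maps $Q$ into a single summand. This is not another component of $q$, since $g\circ h={\rm id}$. It is not a view, by the choice of $Q$. So $h|_Q$ is a section of $E'$, a contradiction. ∎

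### 5.1 Proof of Lemma 16. Part 1: everything except rings.

If $Q$ has a non-binary atom, take $E=Q$ and let $E'$ consist of its binary atoms.

Next, suppose $Q$ is a graph query with a thread $\tau$ that is not passable. Take $\delta$ from Section 4.1. This time we make walks through junctions always available. The domain has:

- elements $(z,0)$ and $(z,1)$ over each non-junction $z$;
- an element $(z,0)$ over each junction $z$;
- a *bypass* $(z,e,f)$ over a junction $z$, for each atom $e$ entering $z$ and each atom $f$ leaving it.

The bypass $(z,e,f)$ may be entered only over $e$ and left only over $f$. Subject to this rule, take an atom $e=R(s,t)$ and elements $x$ over $s$ and $y$ over $t$. If $x$ or $y$ is a bypass, put $R(x,y)$ in both structures. Otherwise put it in $E$ when the bits of $x$ and $y$ are equal, and in $E'$ when they differ by $\delta_e$ modulo 2. The tuple $\bar a$ has all bits 0.

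Fix a walk in $Q$ with label in $P$, and endpoints $x,y$ over its ends that obey the rule. There are two cases.

- *The walk has an inner junction, or one of $x,y$ is a bypass.* Put the appropriate bypass at each inner junction. Every remaining stretch has at most one prescribed bit. So the walk lifts to a walk from $x$ to $y$ in both structures.
- *Otherwise,* by (∗), in each structure the walk lifts exactly when $x$ and $y$ have equal bits.

So $E$ and $E'$ agree on $P$.

The map $z\mapsto(z,0)$ is a section of $E$. No section can send a quantified junction to a bypass, since its degrees would then be $(1,1)$. So a section of $E'$ would give bit 0 to both ends of $\tau$, which contradicts (∗).

## 6 Proof of Lemma 16. Part 2: rings.

**In this section $w$ is a fixed word of length $n$ that is not embraceable.** It may still be lappable, so Section 4.2 does not help.

No edge of $G_w$ has length exactly $n$, as it would join some $(a,a)$ to $(a,a+n)$. For $e\in\mathbb Z_n$, *step* $e$ leads from position $e$ to position $e+1$. An *arc* is an edge $\{a,b\}$ of $G_w$ with $0<b-a<n$, taken up to shifts by $n$. We write it as $[a,b]$ and identify it with its set of steps $a,\dots,b-1$.

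A *colouring* is a function $c:\mathbb Z_n\to\mathbb F_2$. The *flip* $f_\alpha$ changes the colour of every step of the arc $\alpha$ if $c$ is constant on $\alpha$, and otherwise does nothing. Flips are involutions, and flips of disjoint arcs commute.

### 6.1 Two walkers are as good as many

The boundaries between colours behave like walkers, and flips can create many of them. Our first lemma says that this gains nothing.

**Lemma 18.** *No sequence of flips turns the constant colouring $\mathbf 0$ into $\mathbf 1$.*

*Proof.* Put $\kappa(i,j)=1$ if $(i,j)$ is joined in $G_w^{(2)}$ to a pair $(k,k+n)$, and $\kappa(i,j)=0$ otherwise. By assumption $\kappa(i,i)=0$.

For a colouring $c$, extended periodically, let $t_i=c_{i-1}+c_i$. Define a new colouring by
$$\Phi(c)_e=c_e+\sum_{e<i<j\le e+n}t_it_j\,\kappa(i,j).$$
It has three properties.

1. *Flipping an arc that does not contain step $e$ leaves $\Phi(c)_e$ unchanged.* Represent the arc as $[a,b]\subseteq[e+1,e+n]$. If the flip acts, it toggles $t_a$ and $t_b$, and $t$ vanishes strictly between $a$ and $b$. Within the range of the sum we have $\kappa(i,a)=\kappa(i,b)$ for $i<a$, and $\kappa(a,j)=\kappa(b,j)$ for $j>b$. Also $\kappa(a,b)=\kappa(a,a)=0$. So the sum depends on $t_a,t_b$ only through $t_a+t_b$, which is unchanged.

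2. *If $c_{e-1}=c_e$, then $\Phi(c)_{e-1}=\Phi(c)_e$.* The two sums differ only in terms containing $t_e$ or $t_{e+n}$, and both are 0.

3. *$\Phi$ fixes $\mathbf 0$ and $\mathbf 1$, and sends the indicator of any arc $[a,b]$ to $\mathbf 0$.* Constant colourings have $t=0$. For steps outside the arc, use property 1. For $a\le e<b$ the value is $1+\kappa(b,a+n)=1+\kappa(a,a+n)=0$.

By properties 1 and 2, if two colourings differ by a flip, their images under $\Phi$ are equal or differ by the same flip. Apply $\Phi$ to a shortest sequence of flips from $\mathbf 0$ to $\mathbf 1$. By property 3, its ends stay in place and its first flip disappears. This gives a shorter sequence, a contradiction. ∎

### 6.2 A finite graph that is correct on laps

A *layered graph* is a directed multigraph with layers $U_i$, for $i\in\mathbb Z_n$, whose edges lead from a layer to the next one. A *lap* is a closed walk of length $n$.

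**Lemma 19.** *There is a finite layered graph, with edges coloured 0 or 1, such that:*

*(i) some lap has colouring $\mathbf 0$, and no lap has colouring $\mathbf 1$;*

*(ii) if a lap is monochromatic on an arc, then its vertices at the ends of that arc are also joined, over that arc, by a walk of the opposite colour.*

*Proof.* For an arc $\alpha$, let $g_\alpha$ be a tuple of permutations indexed by all sets $T$ of arcs. Its $T$-coordinate is $f_\alpha$ if $\alpha\in T$, and the identity otherwise. These tuples generate a finite group $H$ with three properties:

- $H$ acts on colourings, on the right, through the coordinate of the set of all arcs.
- Generators of disjoint arcs commute.
- For every set $T'$ of arcs, $(h_T)_T\mapsto(h_{T\cap T'})_T$ is an endomorphism of $H$. It fixes the generators from $T'$ and sends the others to 1.

For $a\le b\le a+n$, let $H[a,b]$ be generated by the arcs that have a representative inside $[a,b]$. Put $H_i=H[i,i+n]$, generated by the arcs that do not have position $i$ strictly inside. Put $K_e=H[e+1,e+n]$, generated by the arcs that avoid step $e$. Note that $K_e\subseteq H_e\cap H_{e+1}$.

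The vertices of layer $i$ are the cosets $hH_i$. The edges over step $e$ are the cosets $hK_e$. The edge $hK_e$ leads from $hH_e$ to $hH_{e+1}$ and has colour $(\mathbf 0\cdot h)_e$. This is well defined, and each $h\in H$ *represents* a lap with colouring $\mathbf 0\cdot h$.

**We claim that every lap is represented in this way.** Let its edges be $h_eK_e$ for $0\le e<n$, and put $h_n=h_0$. Suppose we have already arranged $h_0=\dots=h_{b-1}$, where $1\le b<n$. The elements $u_i=h_{i-1}^{-1}h_i\in H_i$ satisfy
$$u_bu_{b+1}\cdots u_n=1.$$

Apply the endomorphism that keeps only the generators of $H_b$. It fixes $u_b$. For $b<i\le n$, it turns $u_i$ into a product of arcs with neither $b$ nor $i$ strictly inside. This product can be written as $L_iR_i$, with $L_i\in H[b,i]$ and $R_i\in H[i,b+n]$.

Now $R_j$ commutes with $L_i$ whenever $i\le j$. Moving all the $R_j$ to the left of all the $L_i$ gives $u_bRL=1$, where
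$$R=R_{b+1}\cdots R_n\in K_b,\qquad L=L_{b+1}\cdots L_n\in H[b,n]\subseteq K_0\cap\dots\cap K_{b-1}.$$
So the single element $h_bR=h_{b-1}L^{-1}$ represents the edges $0,\dots,b$. The claim follows by induction.

Property (i) now follows from Lemma 18. For (ii), let $h$ represent the lap and let $\alpha=[a,b]$ be the arc. Since $g_\alpha\in H_a\cap H_b$, the lap represented by $hg_\alpha$ has the same vertices at $a$ and $b$. It has the opposite colour on $\alpha$. ∎

### 6.3 Repairing all the other walks

Lemma 19 only takes care of walks that lie on laps. We repair the others by adding *grey* edges, which will count as both colours, without creating any new lap.

Call the vertices and edges from Lemma 19 *old*, and let $U_i$ be the old layers. A set $S$ of old vertices is *$i$-closed* if every old edge that starts in $S$ ends in $S\cup U_i$. Each vertex $z$ in layer $i$ will carry an $i$-closed set $S(z)$:

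- For old $z$, it is the set of vertices reachable from $z$ by at most $n-1$ old edges, including $z$ itself.
- For every $i$-closed set $S$ disjoint from $U_i$, and every $\varphi\in\mathbb Z_{n+1}$, we add to layer $i$ a *new* vertex with set $S$ and *clock* $\varphi$.

There is a grey edge from $z$ in layer $i$ to $z'$ in layer $i+1$ whenever:

- **(G1)** $S(z')\subseteq S(z)\cup U_i$;
- **(G2)** $z\notin S(z')$;
- **(G3)** if both vertices are new, the clock increases by 1.

Old edges also satisfy (G1).

**Lemma 20.** *No lap contains a grey edge.*

*Proof.* By (G3), a lap cannot consist of new vertices only. So a lap with a grey edge can be written as $z_0,z_1,\dots,z_n=z_0$, with $z_0$ old and the first edge grey. We have $z_0\in S(z_n)$. None of $z_{n-1},\dots,z_1$ lies in the layer of $z_0$. So (G1), applied backwards, gives $z_0\in S(z_1)$. This contradicts (G2). ∎

**Lemma 21.** *A walk of length $\ell\ge1$ from $x$ to $y$ can be replaced by an entirely grey walk of length $\ell$ from $x$ to $y$ in each of these cases:*

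*(a) it contains a grey edge;*

*(b) it is old and $\ell>n$;*

*(c) it is old, $\ell<n$, and it does not extend to an old lap.*

*Proof.* For $z$ in layer $i+1$, the set $S(z)\setminus U_i$ is $i$-closed. Let $z^-$ be a new vertex of layer $i$ with this set. There is a grey edge $z^-\to z$ for a suitable clock of $z^-$, and for any clock if $z$ is old.

(a) Take consecutive edges $u\to u'\to z$, one old and one grey. We show that $u\to z^-\to z$ is grey.

Since $S(z^-)\subseteq S(u')$, the edge $u\to z^-$ satisfies (G1). One of $u,z$ is old, so the clock of $z^-$ can be chosen to satisfy (G3) on both edges.

If $u\to u'$ is grey, then $u\notin S(u')$, which gives (G2). Otherwise $u\to u'$ is old and $u'\to z$ is grey. If we had $u\in S(z^-)$, then $n\ge2$, and closedness of $S(z)$ would give $u'\in S(z)$. This contradicts (G2) for $u'\to z$.

Repeating this replacement removes all old edges.

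(b), (c) Let the walk be $x=x_0,\dots,x_\ell=y$. Put $z_\ell=y$ and $z_k=z_{k+1}^-$ for $k=\ell-1,\dots,1$. By induction $S(z_k)\subseteq S(x_k)$, so $x\to z_1$ satisfies (G1). Condition (G3) does not apply, as $x$ is old.

In case (b) every layer has been removed, so $S(z_1)=\emptyset$. In case (c) we have $x\notin S(y)$ and $S(z_1)\subseteq S(y)$. Either way (G2) holds. ∎

**Now we can build the spoiler.** For each edge $x\to y$ over step $e$, put the fact $w_e(x,y)$ in $E$ if the edge is grey or has colour 0. Put it in $E'$ if the edge is grey or has colour 1. The layers define the map $p$ to $C_w$.

A walk labelled by a view lies over an edge of $G_w$, so its length is not $n$. If it is old, shorter than $n$, and extends to an old lap, then Lemma 19(ii) gives a parallel walk in the other structure. In every other case Lemma 21 does. So $E$ and $E'$ agree on $P$.

Sections are laps. By Lemmas 19(i) and 20, $E$ has a section and $E'$ has none. Lemma 16 is proved, and with it Theorem 2. ∎

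## 7 Proof of Theorem 3

**Upper bound for bags.** Guess a subset of $B$, homomorphisms from its views to $q$, and some isomorphisms between components. Then check the conditions of Lemma 13, using Theorem 1 and Gaussian elimination. A complete guess succeeds whenever determinacy holds. An incomplete guess is still sound, because membership in the span is preserved when we add views or merge coordinates.

**Upper bound for sets.** Guess a subquery $q'$ of $q$ and a homomorphism $q\to q'$ fixing the free variables. Guess also the homomorphisms that Lemma 17 requires for $q'$, and test the remaining components for goodness. This is sound for any $q'$, and complete when $q'$ is the core.

**Lower bound.** Let $G$ be a connected graph with at least one edge, and treat graphs as symmetric boolean queries. Put $P=\emptyset$, $q=K_3$ and $B=\{G,\ G+K_3\}$. If $G$ is 3-colourable, Lemmas 13 and 17 give determinacy under both semantics. Otherwise the views cannot tell $K_3$ from the empty structure. ∎

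## Appendix A. Proof of Lemma 14

Let $X,Y$ agree on $P$, with $q(X)[\bar a]\ne q(Y)[\bar a]$.

**Step 1: removing negative weights.** Let $u=(2,-1)^T$ and $u'=(1,2)^T$, and let $J$ be the all-ones matrix. Put
$$X^t_R=X_R\otimes uu^T+t\,J\otimes u'u'^T,$$
and define $Y^t$ likewise.

The vectors $u$ and $u'$ are orthogonal. So $v(X^t)$ equals $5^{|v|-1}v(X)\otimes uu^T$ plus a term independent of $X$. Hence $X^t$ and $Y^t$ agree on $P$.

Evaluate $q(X^t)$ at the first copies of $\bar a$. The result is a polynomial in $t$. Its constant term is $q(X)[\bar a]$ times one factor for each variable of $q$. For a variable of total degree $d\ge1$, this factor is $2^d$ if the variable is free and $2^d+(-1)^d$ if it is not.

These factors are nonzero and are the same for $Y$. So for a large integer $t$, the structures $X^t,Y^t$ are nonnegative and still disagree on $q$.

**Step 2: removing weights.** We may now assume that all entries of $X$ and $Y$ lie in $\{0,\dots,N\}$. For a large $m$, take as domain the tuples $(x,i,\alpha,\beta)$, where $x$ is an index of $X$, $1\le i\le m$, and $\alpha,\beta\in\mathbb Z_N$.

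Choose values $f_R(i,j)\in\mathbb Z_N$ independently and uniformly at random. Put
$$R\big((x,i,\alpha,\beta),(y,j,\alpha',\beta')\big)\in D\iff\big(f_R(i,j)+\beta+\alpha'\big)\bmod N<X_R[x,y].$$
Define $D'$ from $Y$, using the same $f$.

*The views agree for every $f$.* For a view of length 1 this is immediate. For a view $v$ of length $\ell\ge2$, fix both endpoints of a walk and the first two coordinates of its inner vertices. Each of the remaining $2\ell-2$ coordinates occurs in exactly one edge condition, and each edge condition contains at least one of them. So the number of $v$-walks between any elements over $x$ and $y$ is
$$m^{\ell-1}N^{\ell-2}\,v(X)[x,y],$$
and this number is the same in $D'$.

*The query differs for some $f$.* Let $q$ have $r$ variables and $s$ atoms. Let $\sigma(D)$ be the sum of the entries of $q(D)$ at all tuples lying over $\bar a$.

All but $O(m^{r-1})$ assignments give the variables pairwise distinct second coordinates. Under such an assignment, different atoms consult different values of $f$. Hence
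$$\mathbb E\,\sigma(D)=m^rN^{2r-s}\,q(X)[\bar a]+O(m^{r-1}),$$
and the same holds for $D'$ and $Y$. For large $m$ the two expectations differ. So some choice of $f$ gives $q(D)\ne q(D')$. ∎
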